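# R-SUPERLINEAR CONVERGENCE OF A HYBRID SEMISMOOTH QUASI-NEWTON METHOD UNDER A CAPACITY CONDITION IN PLACE OF COMPACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid method of Mannel and Rund solves operator equations $F(G(q))+\hat G(q)=0$ by linearizing the semismooth maps $G$ and $\hat G$ and applying a generalized Broyden update to the smooth map $F$. It is known to converge locally q-superlinearly at a regular solution if the error $E_0$ of the initial derivative approximation is small and compact. We replace compactness by a spectral condition and leave the algorithm unchanged.

Suppose that the generalized derivatives of $G$ and $\hat G$ converge at the solution up to compact terms, and that the resulting limit of the initial linearization is invertible. We prove local r-superlinear convergence for small $E_0$ whenever the essential spectrum of the associated iteration operator has logarithmic capacity zero, for instance when it is countable. If the generalized derivative of $G$ is collectively compact, smallness of $E_0$ alone suffices.

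The result is sharp in two respects. For affine equations with small $E_0$, capacity zero is necessary for r-superlinear convergence from all starting points. Moreover, the conclusion cannot be strengthened to $m$-step q-superlinear convergence for any $m$.

**Key words.** Broyden's method, semismooth Newton-type methods, superlinear convergence, essential spectrum, logarithmic capacity, nonsmooth operator equations

**AMS subject classifications.** 47A10, 47J25, 49M15, 65J15, 90C53

## 1. Introduction.

In infinite-dimensional spaces, the superlinear convergence of secant methods is usually derived from a compactness assumption on the initial approximation of the derivative. This paper investigates how far that assumption can be relaxed. We study the equation

$$\text{(P)}\qquad H(q):=F(G(q))+\hat G(q)=0 .$$

Here $Q$ and $V$ are Banach spaces and $U$ is a Hilbert space. The maps $G:Q\to U$ and $\hat G:Q\to V$ are semismooth, and $F:U\to V$ is smooth.

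Mannel and Rund [15] solve (P) by a semismooth Newton iteration in which $F'$ is replaced by Broyden approximations $B_k$. Let $\bar q$ be a solution near which the generalized derivative of $H$ is uniformly invertible, and put $\bar u:=G(\bar q)$. Their main result [15, Theorem 4.17] gives local q-superlinear convergence if $E_0:=B_0-F'(\bar u)$ is small and *compact*.

Compactness means that the leading part of $F'(\bar u)$ has to be known exactly. This can fail even if $B_0$ is the exact derivative at the starting point. It is enough that one scalar coefficient of the leading part depends on the solution, cf. Example 4.6.

To describe our results, suppose that the generalized derivatives of $G$ and $\hat G$ tend to operators $M$ and $\hat M$ up to compact terms, in the sense of Definition 2.1. Suppose also that $B_0M+\hat M$ is invertible, and set

$$T:=M(B_0M+\hat M)^{-1}E_0 .$$

For Broyden's method itself, where $G=\mathrm{id}$ and $\hat G=0$, this is $T=I-B_0^{-1}F'(\bar u)$. Under the hypotheses of [15, Theorem 4.17], with compactness of $E_0$ removed, we prove the following.

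- If the essential spectrum of $T$ has logarithmic capacity zero, then the method converges locally r-superlinearly (Theorem 4.4). This covers $T=cI+K$ with $K$ compact, polynomially compact operators, and Riesz operators.
- If the generalized derivative of $G$ is collectively compact, then the same conclusion holds for every small $E_0$, and the operator $\hat M$ need not exist (Theorem 4.4).
- For affine equations with small $E_0$, r-superlinear convergence from every starting point is *equivalent* to capacity zero (Theorem 4.7).

The first two statements follow from Theorem 4.3, which applies to q-linearly convergent iterations that need not start near the solution. That theorem also returns q-superlinear convergence when $E_0$ is compact. In the noncompact case the passage from q- to r-superlinear convergence is unavoidable, cf. Example 4.8.

The usual proofs verify the Dennis–Moré condition, which can be false in our setting. We count dimensions instead. If the convergence is only linear, then the capacity condition forces the first $n$ secant directions to have effective dimension $o(n)$. The Broyden update, however, makes a total squared error that is bounded by a multiple of this dimension. Hence the average contraction factor tends to zero, which is a contradiction.

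We next relate this to earlier work. The finite-dimensional theory of Broyden's method goes back to [4]. Superlinear convergence in infinite dimensions was obtained under compactness assumptions in [20, 7, 12, 11], and Griewank [7] also bounds the asymptotic rate in terms of the essential norm of the initial error. A bound of that kind vanishes only in the compact case. For nonsmooth equations, the closest result is [15]; see also [9, 1, 18]. It is observed in [15, Remark 4.18] that compactness can be replaced by the Dennis–Moré condition along the iterates. More recent work on secant methods concerns, for example, explicit rates in $\mathbb R^n$ [14] and weaker smoothness assumptions for BFGS [2].

The capacity of an operator was introduced by Halmos [8]. It is known to govern superlinear convergence of *optimal* polynomial methods for *linear* equations, cf. Nevanlinna [17]. Our necessity proof belongs to that circle of ideas and adapts work of Müller [16]. Gay's termination theorem [6] covers the classical Broyden method on linear equations with a finite-dimensional Krylov space. These results do not give sufficiency for (P): the method does not select optimal polynomials, and the nonlinear terms can introduce a new direction in every step. To our knowledge, the sufficiency of capacity zero is new even for Broyden's method on smooth nonlinear equations in Hilbert space.

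Section 2 provides the tools from operator theory and two elementary estimates. Section 3 states the algorithm and the assumptions. Section 4 contains the convergence theorems and their sharpness, and section 5 concludes.

## 2. Preliminaries.

In this section $X$ and $X'$ are Banach spaces, and $U$ and $Z$ are Hilbert spaces.

### 2.1. Notation.

All spaces are real, and spectra refer to complexifications. We write $\mathcal L(X,X')$ for the bounded linear operators, $(\cdot,\cdot)$ for scalar products, and $\rightharpoonup$ for weak convergence. For a finite-dimensional subspace $Y$ of a Hilbert space, $\pi_Y$ is the orthogonal projection onto $Y^\perp$.

The *r-factor* of a sequence $q^k\to\bar q$ is $\limsup_k\|q^k-\bar q\|^{1/k}$. The convergence is *r-superlinear* iff the r-factor is zero. Equivalently, the errors are majorized by a q-superlinearly convergent null sequence.

Let $G:X\to X'$ be continuous near $\bar q$, and let $\partial G:X\rightrightarrows\mathcal L(X,X')$ have nonempty values. As in [21, 15], $G$ is *semismooth at $\bar q$* iff

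$$\sup_{M\in\partial G(q)}\|G(q)-G(\bar q)-M(q-\bar q)\|=o(\|q-\bar q\|)\qquad\text{as }q\to\bar q .$$

### 2.2. Asymptotic compactness and principal parts.

**Definition 2.1.**
1) *A sequence $(K_k)\subset\mathcal L(X,X')$ is* asymptotically compact *iff $\{K_kx_k\}$ is relatively compact for every bounded sequence $(x_k)\subset X$.*
2) *A map $\partial G:X\rightrightarrows\mathcal L(X,X')$ has the* principal part *$M\in\mathcal L(X,X')$ at $\bar q$ iff $(M_k-M)$ is asymptotically compact whenever $\bar q\ne q^k\to\bar q$ and $M_k\in\partial G(q^k)$.*

Null sequences of operators are asymptotically compact. So are sequences from a *collectively compact* family [3], that is, a family that maps the unit ball into one compact set. The property is preserved under sums. It also passes from $(K_k)$ to $(SK_kS_k)$ if $S$ is a fixed bounded operator and $(S_k)$ is bounded.

In particular, let $G$ be the sum of a $C^1$ map $G_1$ and a map whose generalized derivative is collectively compact near $\bar q$. Then the natural generalized derivative of $G$ has the principal part $G_1'(\bar q)$, although $G$ need not be differentiable at $\bar q$.

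### 2.3. Essential spectrum and capacity.

The essential norm $\|S\|_e$ of $S\in\mathcal L(Z,Z)$ is its distance to the compact operators. We use the standard formulas

$$\|S\|_e=\inf_{\dim Y<\infty}\|\pi_YS\|=\sup\Big\{\limsup_n\|Sv_n\|:\ \|v_n\|\le1,\ v_n\rightharpoonup0\Big\}.\tag{2.1}$$

The essential spectrum $\sigma_e(S)$ is the spectrum of $S$ in the Calkin algebra. For every real polynomial $p$, the spectral mapping theorem and the spectral radius formula give

$$\max_{\sigma_e(S)}|p|=\lim_{m\to\infty}\|p(S)^m\|_e^{1/m}\le\|p(S)\|_e .\tag{2.2}$$

The maximum over the empty set is understood to be zero.

The logarithmic capacity of a compact set $\Sigma\subset\mathbb C$ equals its Chebyshev constant [19, Section 5.5]:

$$\operatorname{cap}\Sigma=\inf\Big\{\max_\Sigma|p|^{1/\deg p}:\ p\text{ a monic complex polynomial},\ \deg p\ge1\Big\}.\tag{2.3}$$

Countable compact sets have capacity zero, while a segment of length $\ell$ has capacity $\ell/4$.

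The next lemma is a form of the result of Halmos [8].

**Lemma 2.2.** *Let $T\in\mathcal L(Z,Z)$ and $\varepsilon>\operatorname{cap}\sigma_e(T)$. Then there are $D\ge1$ and a real polynomial $p(\lambda)=\lambda^D-\sum_{l<D}\gamma_l\lambda^l$ with*

$$\|p(T)\|_e<\varepsilon^D\qquad\text{and}\qquad\sum_{l<D}|\gamma_l|\le(1+\|T\|)^D .$$

*Proof.* Choose a monic $p_0$ with $\max_{\sigma_e(T)}|p_0|<\varepsilon^{\deg p_0}$. Projecting its zeros onto the disc $\{|\lambda|\le\|T\|\}$ does not increase $|p_0|$ on that disc, so we may assume that they lie there.

Let $\bar p_0$ be the polynomial with conjugated coefficients. Since $\sigma_e(T)$ is symmetric under conjugation, (2.2) shows that $p:=(p_0\bar p_0)^m$ satisfies the first inequality for large $m$. The second follows from the location of the zeros. ∎

The following lemma is needed only for the necessity result. It is a real Hilbert space variant of estimates of Müller [16], and we prove it by determinant maximization as in [13].

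**Lemma 2.3.** *Let $\mathcal S\subset\mathcal L(U,U)$ be a subspace of dimension at most $m$. Then there is a sequence $v_n\rightharpoonup0$ with $\|v_n\|\le1$ such that*

$$\lim_n\|Sv_n\|^2\ge\frac{\|S\|_e^2}{2m}\qquad\text{for all }S\in\mathcal S .$$

*Proof.* Let $\mathcal Q$ be the set of quadratic forms $\varphi(S)=\lim_n\|Sv_n\|^2$ on $\mathcal S$ that arise from weakly null sequences in the unit ball. These forms descend to the quotient $\mathcal S'$ of $\mathcal S$ by its compact elements. We may assume $\mathcal S'\neq\{0\}$. Passing to subsequences in (2.1) yields $\sup_{\varphi\in\mathcal Q}\varphi(S)=\|S\|_e^2$.

The set $\mathcal Q$ is convex. Indeed, let $(v_n)$ and $(v_n')$ generate $\varphi$ and $\varphi'$. After replacing $(v_n')$ by a subsequence, we have $(v_n,v_n')\to0$ and $(Sv_n,S'v_n')\to0$ for all $S,S'$ in a basis of $\mathcal S$. For $\lambda\in[0,1]$, the vectors $\sqrt\lambda\,v_n+\sqrt{1-\lambda}\,v_n'$, rescaled by factors tending to one, then generate $\lambda\varphi+(1-\lambda)\varphi'$.

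A form of maximal rank in $\mathcal Q$ is positive definite on $\mathcal S'$. Otherwise we could increase its rank by averaging it with a form that is positive at some element of its kernel.

Let $\varphi_*$ maximize the determinant over the compact closure of $\mathcal Q$, in a fixed basis of $\mathcal S'$. Then $\varphi_*$ is positive definite. For $\varphi\in\mathcal Q$, the derivative of $\log\det$ at $\varphi_*$ in the direction $\varphi-\varphi_*$ is nonpositive. Hence $\operatorname{tr}(\varphi_*^{-1}\varphi)\le m$, so $\varphi\le m\varphi_*$. It follows that $\varphi_*(S)\ge\|S\|_e^2/m$. Every $\varphi\in\mathcal Q$ close enough to $\varphi_*$ satisfies $\varphi\ge\varphi_*/2$, which proves the claim. ∎

### 2.4. Regularized Gram determinants.

For $\delta>0$ and a finite list $\mathcal V=(v_1,\dots,v_n)$ in $Z$, with repetitions allowed, define

$$\Phi_\delta(\mathcal V):=\log\det\Big(I_n+\delta^{-2}\big[(v_i,v_j)\big]_{i,j=1}^n\Big).$$

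This number does not depend on the order of the list. It is a familiar potential in online regression [5, Chapter 11].

**Lemma 2.4.** *Appending a vector $v$ to $\mathcal V$ increases $\Phi_\delta$ by $\log(1+\ell)$, where*

$$\ell=\min_{a\in\mathbb R^n}\Big(\sum_ia_i^2+\delta^{-2}\Big\|v-\sum_ia_iv_i\Big\|^2\Big).$$

*In particular, $\Phi_\delta$ does not decrease when vectors are added.*

*Proof.* Put $v_{n+1}:=v$, and let $b_1,\dots,b_{n+1}$ be the standard basis of $\mathbb R^{n+1}$. The two determinants are the Gram determinants of the first $n$, respectively all $n+1$, of the vectors $(v_i/\delta,\,b_i)\in Z\times\mathbb R^{n+1}$. Their quotient is the squared distance of the last vector from the span of the others, which is $1+\ell$. ∎

We call $\ell$ the *cost* of appending $v$.

### 2.5. Products of relaxed projections.

Let $0<\sigma_{\min}\le\sigma_k\le\sigma_{\max}<2$, and let each $d^k\in U$, $k\ge0$, be a unit vector or zero. Define

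$$J_k:=I-\sigma_kd^k(d^k,\cdot),\qquad\Pi_{j,k}:=J_jJ_{j+1}\cdots J_{k-1},\qquad w^k:=\Pi_{0,k}d^k,$$

with $\Pi_{k,k}:=I$. Set $\sigma_*:=\sigma_{\min}(2-\sigma_{\max})\in(0,1]$ and $C_\sigma:=16/\sigma_*^2$. The operators $J_k$ are self-adjoint and satisfy

$$\|J_kx\|^2=\|x\|^2-\sigma_k(2-\sigma_k)(d^k,x)^2\le\|x\|^2-\sigma_*(d^k,x)^2 .\tag{2.4}$$

In particular, $\|\Pi_{j,k}\|\le1$ and $\|w^k\|\le1$.

In part 2) of the next lemma, the first bound is the classical ingredient of [20, 12]. The second is an energy estimate of the type known for the normalized LMS filter [10]. Part 3) combines them.

**Lemma 2.5.**
1) *For $x\in U$ and $k\ge0$ we have $\Pi_{0,k}x=x-\sum_{j<k}a_jd^j$ with $\sum_ja_j^2\le C_\sigma\|x\|^2$.*
2) *For $z\in U$ and $n\ge1$,*
$$\sum_{k<n}(z,w^k)^2\le C_\sigma\min\Big\{\|z\|^2,\ \sum_{k<n}(z,d^k)^2\Big\}.$$
*Moreover, $\Pi_{j,k}d^k\rightharpoonup0$ as $k\to\infty$ for every fixed $j$.*
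3) *For $P\in\mathcal L(U,Z)$ with $\|P\|\le1$, $\delta>0$ and $n\ge1$,*
$$\sum_{k<n}\|Pw^k\|^2\le\frac{C_\sigma}{\log(1+\delta^{-2})}\,\Phi_\delta(Pd^0,\dots,Pd^{n-1}).$$

*Proof.* **Proof of 1):** Put $x_j:=\Pi_{j,k}x$ and $a_j:=\sigma_j(d^j,x_{j+1})$. Then $x_k=x$ and $x_j=x_{j+1}-a_jd^j$. Summing (2.4) gives $\sum_ja_j^2\le4\|x\|^2/\sigma_*$.

**Proof of 2):** Put $z_k:=\Pi_{0,k}^*z$ and $\alpha_k:=(z_k,d^k)=(z,w^k)$. Then $z_{k+1}=J_kz_k$, so (2.4) gives $\sigma_*\sum_k\alpha_k^2\le\|z\|^2$. This is the first bound. Applied to the sequence $(d^k)_{k\ge j}$, it also gives the weak convergence.

With $\beta_k:=(z,d^k)$ we compute

$$\|z_{k+1}-z\|^2=\|z_k-z\|^2-\sigma_k(2-\sigma_k)\alpha_k^2+2\sigma_k\alpha_k\beta_k .$$

Since $z_0=z$, summation over $k<n$ yields

$$\sigma_*\sum_{k<n}\alpha_k^2\le4\Big(\sum_{k<n}\alpha_k^2\Big)^{1/2}\Big(\sum_{k<n}\beta_k^2\Big)^{1/2},$$

which is the second bound.

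**Proof of 3):** By 1), the vectors $Pw^k$, $k<n$, lie in the span of $Pd^0,\dots,Pd^{n-1}$. Choose an orthonormal basis $(\zeta_i)$ of this span that consists of eigenvectors of $\sum_{k<n}Pd^k(Pd^k,\cdot)$, with eigenvalues $\lambda_i$. Applying 2) to $z=P^*\zeta_i$ and summing over $i$ gives

$$\sum_{k<n}\|Pw^k\|^2\le C_\sigma\sum_i\min\{1,\lambda_i\}.$$

Concavity and monotonicity of the logarithm imply

$$\min\{1,\lambda\}\le\frac{\log(1+\delta^{-2}\lambda)}{\log(1+\delta^{-2})}\qquad\text{for }\lambda\ge0 .$$

The $\lambda_i$ are the nonzero eigenvalues of the Gram matrix of $Pd^0,\dots,Pd^{n-1}$, so the claim follows. ∎

## 3. Setting, algorithm, assumptions, first consequences.

### 3.1. Setting and algorithm.

From now on $Q$ and $V$ are Banach spaces, $U$ is a Hilbert space, and $H$ is given by (P). We consider the method of [15].

**Algorithm 1.** Given $q^0\in Q$, $B_0\in\mathcal L(U,V)$ and $0<\sigma_{\min}\le\sigma_{\max}<2$, put $u^0:=G(q^0)$. For $k=0,1,2,\dots$:

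1. Stop if $H(q^k)=0$.
2. Select $M_k\in\partial G(q^k)$ and $\hat M_k\in\partial\hat G(q^k)$, and solve $(B_kM_k+\hat M_k)s^k=-H(q^k)$.
3. Put $q^{k+1}:=q^k+s^k$, $u^{k+1}:=G(q^{k+1})$, $s_u^k:=u^{k+1}-u^k$ and $y^k:=F(u^{k+1})-F(u^k)$.
4. Select $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$. If $s_u^k=0$, put $B_{k+1}:=B_k$. Otherwise put
$$B_{k+1}:=B_k+\sigma_k(y^k-B_ks_u^k)\frac{(s_u^k,\cdot)}{\|s_u^k\|^2}.$$

### 3.2. Assumptions and consequences.

Our standing assumption is [15, Assumption 3.3].

**Assumption 3.1.** There is $\bar q\in Q$ with $H(\bar q)=0$, and with $\bar u:=G(\bar q)$ the following hold.

- $G$ and $\hat G$ are semismooth at $\bar q$.
- There are $A=F'(\bar u)\in\mathcal L(U,V)$ and $C_F,\eta>0$ such that, for all $u,u'$ near $\bar u$,
$$\|F(u')-F(u)-A(u'-u)\|\le C_F\|u'-u\|\max\{\|u'-\bar u\|,\|u-\bar u\|\}^\eta .$$
- There are $C_M,C_H>0$ such that, for all $q\ne\bar q$ near $\bar q$, all $M\in\partial G(q)$ and all $\hat M\in\partial\hat G(q)$, the operator $AM+\hat M$ is invertible, $\|M\|\le C_M$ and $\|(AM+\hat M)^{-1}\|\le C_H$.

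We write

$$E_k:=B_k-A,\qquad\bar M_k:=AM_k+\hat M_k,\qquad N_k:=B_0M_k+\hat M_k=\bar M_k+E_0M_k .$$

We use the following result on linear convergence, which requires no compactness.

**Theorem 3.2** ([15, Theorem 4.2] with $\beta=1/2$). *Under Assumption 3.1 there are $\delta_0,\varepsilon_0>0$ with the following property. If $\|q^0-\bar q\|<\delta_0$ and $\|E_0\|<\varepsilon_0$, then Algorithm 1 is well-defined. Unless it terminates, it satisfies for all $k$*

$$\|q^{k+1}-\bar q\|\le\tfrac12\|q^k-\bar q\|\qquad\text{and}\qquad\|E_k\|\le\frac1{8C_MC_H}.$$

If $B_0$ were never updated, the error $u^k-\bar u$ would be propagated, to first order, by $M_{k+1}N_k^{-1}E_0$. The next definition isolates the part of these operators that matters for the rate.

**Definition 3.3.** *Consider a nonterminating run of Algorithm 1 for which $N_k$ is invertible for all large $k$. Suppose that there are a Hilbert space $Z$ and operators $P\in\mathcal L(U,Z)$, $L\in\mathcal L(Z,V)$, $W\in\mathcal L(V,Z)$ with $\|P\|\le1$ such that*

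$$E_0-LP\ \text{ is compact}\qquad\text{and}\qquad(PM_{k+1}N_k^{-1}-W)\ \text{ is asymptotically compact}.$$

*Then $T:=WL\in\mathcal L(Z,Z)$ is called a* reduced iteration operator *of the run.*

In the following cases such an operator is determined by the problem and $B_0$ alone.

**Lemma 3.4.** *Let Assumption 3.1 hold. Consider a nonterminating run with $q^k\to\bar q$ for which the inverses $N_k^{-1}$ exist and are uniformly bounded for large $k$.*

1) *If $E_0$ is compact, then $T=0$ is a reduced iteration operator, with $P=0$.*
2) *If $\partial G$ has the principal part $0$ at $\bar q$, then $T=0$ is a reduced iteration operator.*
3) *The same is true if $V$ is a Hilbert space and $q\mapsto E_0\,\partial G(q)$ has the principal part $0$ at $\bar q$.*
4) *Suppose that $\partial G$ and $\partial\hat G$ have principal parts $M$ and $\hat M$ at $\bar q$, and that $N:=B_0M+\hat M$ is invertible. Then $T=MN^{-1}E_0$ is a reduced iteration operator.*

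*Proof.* For 1), take $P$, $L$ and $W$ to be zero. For 2), take $Z=U$, $P=I$, $L=E_0$ and $W=0$. For 3), take $Z=V$, $P=E_0/c$, $L=cI$ and $W=0$, where $c:=1+\|E_0\|$.

For 4), take $Z=U$, $P=I$, $L=E_0$ and $W=MN^{-1}$. We have

$$M_{k+1}N_k^{-1}-MN^{-1}=(M_{k+1}-M)N_k^{-1}+MN^{-1}\big[B_0(M-M_k)+\hat M-\hat M_k\big]N_k^{-1},$$

and the right-hand side is asymptotically compact by the rules in section 2.2. ∎

## 4. Convergence analysis.

**Notation 4.1.** For a run of Algorithm 1, let $e^k:=q^k-\bar q$ and $x^k:=u^k-\bar u$. As long as $e^k\neq0$, put

$$\rho_k:=\frac{\|e^{k+1}\|}{\|e^k\|},\qquad\theta_k:=\frac{\|s_u^k\|}{\|e^k\|},\qquad t^k:=\frac{x^k}{\|e^k\|}.$$

Further, put

$$d^k:=\frac{s_u^k}{\|s_u^k\|},\qquad r^k:=\frac{y^k-As_u^k}{\|s_u^k\|},$$

with $d^k:=0$ and $r^k:=0$ if $s_u^k=0$. The symbols $J_k$, $\Pi_{j,k}$ and $w^k$ of section 2.5 refer to these $d^k$ and to the $\sigma_k$ of the run.

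In a nonterminating run we have $\rho_k>0$ and

$$\theta_kd^k=\rho_kt^{k+1}-t^k .\tag{4.1}$$

The update formula reads $E_{k+1}=E_kJ_k+\sigma_kr^k(d^k,\cdot)$. By induction,

$$E_k=E_0\Pi_{0,k}+R_k,\qquad R_k:=\sum_{j<k}\sigma_jr^j\,(d^j,\Pi_{j+1,k}\,\cdot\,).\tag{4.2}$$

We will use condition b) of [15, Theorem 4.16], which is

$$\kappa:=C_H\limsup_{k\to\infty}\frac{\|E_k(M_k-M_{k+1})e^{k+1}\|}{\|e^{k+1}\|}<1 .\tag{4.3}$$

It holds with $\kappa\le1/4$ in the situation of Theorem 3.2. If $G$ is affine and $\partial G=\{G'\}$, it holds with $\kappa=0$ for every $B_0$.

### 4.1. Two error recursions.

The first recursion controls the size of the next error. The second controls its direction.

**Lemma 4.2.** *Let Assumption 3.1 hold. Consider a nonterminating run that converges q-linearly to $\bar q$, satisfies (4.3), and has a reduced iteration operator $T=WL$. Then there is $\Gamma\ge1$, depending only on $C_\sigma$, $C_M$, $C_H$, $\kappa$ and $\|L\|$, such that the following hold for large $k$.*

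1) *We have $\theta_k\le\Gamma$ and $\rho_k\le\Gamma\theta_k\|Pw^k\|+o(1)$.*
2) *There are vectors $z^k=t^k+\sum_{j<k}a_{jk}d^j$ with $\|z^k\|\le\Gamma$ and $1+\sum_ja_{jk}^2\le\Gamma^2$ such that the vectors*
$$\xi^k:=\rho_kPt^{k+1}-TPz^k$$
*form a relatively compact subset of $Z$.*

*Proof.* We consider only large $k$, so that $\rho_k\le1$ and the bounds of Assumption 3.1 apply. Semismoothness of $G$ and $\hat G$ and differentiability of $F$ give

$$x^k=M_ke^k+o(\|e^k\|),\qquad H(q^k)=\bar M_ke^k+o(\|e^k\|).\tag{4.4}$$

Hence $\|t^k\|\le C_M+o(1)$ and $\theta_k\le2C_M+o(1)$. Moreover, $\|r^k\|=O(\|e^k\|^\eta)$, so $\sum_k\|r^k\|<\infty$. By (4.2), this summability has three consequences.

- The sequence $(E_k)$ is bounded.
- Every $R_k$ maps the unit ball into the compact set $\{\sum_jc_jr^j:\ |c_j|\le2\}$. This observation goes back to [12].
- We have $R_kd^k\to0$, by Lemma 2.5 2) and dominated convergence.

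Put $g^k:=M_ks^k/\|e^k\|$, so that $\|g^k\|\le2C_M$. The step equation $(\bar M_k+E_kM_k)s^k=-H(q^k)$ and (4.4) imply

$$\frac{\bar M_ke^{k+1}}{\|e^k\|}=-E_kg^k+o(1),\qquad g^k=\frac{M_ke^{k+1}}{\|e^k\|}-t^k+o(1).\tag{4.5}$$

**Proof of 1):** By (4.1) and by (4.4) at the index $k+1$,

$$g^k=\theta_kd^k+\frac{(M_k-M_{k+1})e^{k+1}}{\|e^k\|}+o(1).$$

Inserting this in the first equation of (4.5) and using (4.3), we obtain

$$\rho_k\le C_H\theta_k\|E_kd^k\|+\kappa\rho_k+o(1).$$

Since $w^k\rightharpoonup0$ and $E_0-LP$ is compact, (4.2) gives $E_kd^k=LPw^k+o(1)$. Therefore

$$\rho_k\le\frac{C_H\|L\|}{1-\kappa}\,\theta_k\|Pw^k\|+o(1).$$

**Proof of 2):** By Lemma 2.5 1),

$$\Pi_{0,k}g^k=g^k-\sum_{j<k}a_{jk}d^j\qquad\text{with}\qquad\sum_ja_{jk}^2\le4C_\sigma C_M^2 .$$

Define $z^k$ with these coefficients. Then $\|z^k\|\le\|t^k\|+2\|g^k\|\le6C_M$ for large $k$.

We insert (4.2) in (4.5) and move the term $E_0M_ke^{k+1}/\|e^k\|$ to the left. This yields

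$$\frac{N_ke^{k+1}}{\|e^k\|}=E_0z^k-R_kg^k+o(1)=LPz^k+v^k .\tag{4.6}$$

Here the vectors $v^k=(E_0-LP)z^k-R_kg^k+o(1)$ form a relatively compact set. Applying $PM_{k+1}N_k^{-1}$ to (4.6) and using (4.4) at the index $k+1$, we find

$$\xi^k=Wv^k+(PM_{k+1}N_k^{-1}-W)(LPz^k+v^k)+o(1).$$

Each of the three terms ranges over a relatively compact set. ∎

### 4.2. Superlinear convergence.

We now come to the two main theorems. The first does not require the starting values to be close to $\bar q$ and $F'(\bar u)$.

**Theorem 4.3.** *Let Assumption 3.1 hold. Consider a nonterminating run of Algorithm 1 that converges q-linearly to $\bar q$, satisfies (4.3), and has a reduced iteration operator $T=WL$. Let $\tau$ be its r-factor.*

1) *If $\operatorname{cap}\sigma_e(T)=0$, then $(q^k)$ converges r-superlinearly.*
2) *More generally, if $\tau>0$, then*
$$\operatorname{cap}\sigma_e(T)\ge(\tau/C)^{C/\tau^2},$$
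*where $C\ge1$ depends only on $C_\sigma$, $C_M$, $C_H$, $\kappa$, $\|L\|$ and $\|T\|$.*
3) *If the operator $P$ in Definition 3.3 is compact, then $(q^k)$ converges q-superlinearly.*

*Proof.* Part 3) follows from Lemma 4.2 1), because $w^k\rightharpoonup0$. Part 1) follows from 2), so it remains to prove 2).

Let $\Gamma$ be the constant of Lemma 4.2, and set

$$\Lambda:=1+\|T\|,\qquad C:=\max\{2C_\sigma\Gamma^4,\ 3\Gamma\Lambda\}.$$

Since $\tau\le1$, we may assume $\operatorname{cap}\sigma_e(T)<1$. Fix $\varepsilon\in(\operatorname{cap}\sigma_e(T),1)$. Below, the meaning of "large $k$" and the terms $O(1)$ and $o(1)$ may depend on $\varepsilon$.

Let $p(\lambda)=\lambda^D-\sum_{l<D}\gamma_l\lambda^l$ be given by Lemma 2.2, and put $\delta:=\varepsilon^D$. By (2.1) and the relative compactness of $\{\xi^k\}$, there is a finite-dimensional subspace $Y\subset Z$ such that $\pi:=\pi_Y$ satisfies

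$$\|\pi p(T)\|\le\delta\qquad\text{and}\qquad\|\pi T^i\xi^k\|\le\delta\quad\text{for }0\le i<D\text{ and all large }k.\tag{4.7}$$

Write $P_i:=\pi T^iP$. Let $\mathcal V_k$ be the list of the vectors

$$P_it^j\quad(0\le i<D,\ j\le k)\qquad\text{and}\qquad P_id^j\quad(0\le i<D,\ j<k).$$

For large $k$ we estimate the costs, in the sense of Lemma 2.4, of the $2D$ vectors that turn $\mathcal V_k$ into $\mathcal V_{k+1}$.

*Step 1: the vectors $P_it^{k+1}$.* By the definition of $\xi^k$,

$$\rho_kP_it^{k+1}=\pi T^{i+1}Pz^k+\pi T^i\xi^k .$$

If $i\le D-2$, the first term on the right is $P_{i+1}z^k$. This is a linear combination of members of $\mathcal V_k$ whose coefficient vector has Euclidean norm at most $\Gamma$. By (4.7), the cost of $P_it^{k+1}$ is at most $(\Gamma^2+1)/\rho_k^2$.

If $i=D-1$, the first term equals

$$\sum_{l<D}\gamma_lP_lz^k+\pi p(T)Pz^k .$$

The sum is a combination of members of $\mathcal V_k$ whose coefficient vector has norm at most $\Lambda^D\Gamma$. The remaining term has norm at most $\Gamma\delta$. Hence the cost is at most $(\Lambda^{2D}\Gamma^2+(\Gamma+1)^2)/\rho_k^2$.

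Since $\rho_k\le1\le\Gamma$, these $D$ vectors together increase $\Phi_\delta$ by at most

$$D\log(9\Gamma^2/\rho_k^2)+2D\log\Lambda .$$

*Step 2: the vectors $P_id^k$.* We append these after the vectors of Step 1. Note that $\|P_id^k\|\le\Lambda^D$. If $\rho_k\le\delta/\Lambda^D$, the choice $a=0$ in Lemma 2.4 therefore shows that each cost is at most $1/\rho_k^2$.

Now let $\rho_k>\delta/\Lambda^D$. For large $k$, the term $o(1)$ in Lemma 4.2 1) is then at most $\rho_k/2$. Since $\|Pw^k\|\le1$, it follows that $\theta_k\ge\rho_k/(2\Gamma)$. By (4.1),

$$P_id^k=\theta_k^{-1}\big(\rho_kP_it^{k+1}-P_it^k\big),$$

so the cost is at most $2/\theta_k^2\le8\Gamma^2/\rho_k^2$.

In both cases these $D$ vectors increase $\Phi_\delta$ by at most $D\log(9\Gamma^2/\rho_k^2)$.

*Step 3: summation.* Steps 1 and 2 show that, for large $k$,

$$\Phi_\delta(\mathcal V_{k+1})-\Phi_\delta(\mathcal V_k)\le4D\log(3\Gamma\Lambda/\rho_k).$$

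Put $\tau_n:=(\rho_0\cdots\rho_{n-1})^{1/n}=(\|e^n\|/\|e^0\|)^{1/n}$, so that $\limsup_n\tau_n=\tau$. Summing over $k$, we obtain

$$\Phi_\delta(\mathcal V_n)\le4Dn\log(3\Gamma\Lambda/\tau_n)+O(1).$$

The list $\mathcal V_n$ contains $\pi Pd^0,\dots,\pi Pd^{n-1}$, and $\log(1+\delta^{-2})\ge2D\log(1/\varepsilon)$. Lemma 2.5 3), applied to $\pi P$, thus gives

$$\frac1n\sum_{k<n}\|\pi Pw^k\|^2\le\frac{2C_\sigma\log(3\Gamma\Lambda/\tau_n)}{\log(1/\varepsilon)}+o(1).\tag{4.8}$$

The degree $D$ has cancelled from the leading term.

The operator $I-\pi$ has finite rank and $w^k\rightharpoonup0$, so $(I-\pi)Pw^k\to0$. Lemma 4.2 1) now yields $\rho_k^2\le\Gamma^4\|\pi Pw^k\|^2+o(1)$. By the inequality of arithmetic and geometric means and by (4.8),

$$\tau_n^2\le\frac1n\sum_{k<n}\rho_k^2\le\frac{2C_\sigma\Gamma^4\log(3\Gamma\Lambda/\tau_n)}{\log(1/\varepsilon)}+o(1).$$

We pass to the limit along a subsequence with $\tau_n\to\tau>0$. This gives $\tau^2\log(1/\varepsilon)\le C\log(C/\tau)$, that is, $\varepsilon\ge(\tau/C)^{C/\tau^2}$. Letting $\varepsilon$ decrease to $\operatorname{cap}\sigma_e(T)$ proves 2). ∎

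In the second theorem all hypotheses concern the problem and the starting values.

**Theorem 4.4.** *Let Assumption 3.1 hold. There are $\delta_0,\varepsilon_0>0$ such that, whenever $\|q^0-\bar q\|<\delta_0$ and $\|E_0\|<\varepsilon_0$, Algorithm 1 is well-defined and either terminates or converges q-linearly to $\bar q$. In the latter case the convergence is r-superlinear under each of the following conditions.*

a) *$\partial G$ and $\partial\hat G$ have principal parts $M$ and $\hat M$ at $\bar q$, the operator $B_0M+\hat M$ is invertible, and*
$$\operatorname{cap}\sigma_e\big(M(B_0M+\hat M)^{-1}E_0\big)=0 .$$

b) *$\partial G$ has the principal part $0$ at $\bar q$. This holds in particular if $\partial G$ is collectively compact near $\bar q$.*

c) *$V$ is a Hilbert space, and $E_0\,\partial G$ has the principal part $0$ at $\bar q$.*

*If $E_0$ is compact, the convergence is q-superlinear.*

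*Proof.* Take $\delta_0$ and $\varepsilon_0$ from Theorem 3.2, and consider a nonterminating run. It converges q-linearly, and the bound $\|E_k\|\le1/(8C_MC_H)$ gives (4.3) with $\kappa\le1/4$.

For large $k$ we have $\|N_k-\bar M_k\|\le1/(8C_H)$. By the Neumann series, $N_k$ is invertible with $\|N_k^{-1}\|\le2C_H$. In each of the cases a)–c), Lemma 3.4 now supplies a reduced iteration operator whose essential spectrum has capacity zero. If $E_0$ is compact, it supplies one with $P=0$. The claims follow from Theorem 4.3. ∎

**Remark 4.5.**
1) The last sentence of Theorem 4.4 is [15, Theorem 4.17, part 1)], and Theorem 4.3 3) is covered by [15, Theorem 4.16]. They are included to show where the compact case sits. We do not treat the alternative hypothesis a) of [15, Theorem 4.16].
2) For Broyden's method, where $G=\mathrm{id}$ and $\hat G=0$, condition a) says that $\sigma_e(B_0^{-1}F'(\bar u))$ has capacity zero. Compactness of $E_0$ forces this set to be contained in $\{1\}$.
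3) If $F$ is continuously differentiable near $\bar u$, then $B_0=F'(u^0)$ satisfies $\|E_0\|<\varepsilon_0$ for all $q^0$ close to $\bar q$.

**Example 4.6.** Let $\Omega\subset\mathbb R^d$ be a bounded domain and $f\in H^{-1}(\Omega)$. Consider the nonsmooth Kirchhoff equation

$$-\big(1+\|\nabla q\|_{L^2}^2\big)\Delta q+\max\{q,0\}=f,\qquad q\in H_0^1(\Omega).$$

It has a solution $\bar q$, because it is the optimality condition of a continuous, coercive and convex functional. We take $Q=U=H_0^1(\Omega)$ with $\|u\|=\|\nabla u\|_{L^2}$, $V=H^{-1}(\Omega)$, and

$$G=\mathrm{id},\qquad F(u)=-(1+\|u\|^2)\Delta u,\qquad\hat G(q)=\max\{q,0\}-f .$$

Let $\partial\hat G(q)$ consist of the multiplication by the indicator function of $\{q>0\}$. With this choice the max operator is semismooth from $L^r$ to $L^2$ for $r>2$, cf. [21]. By Sobolev embedding, $\hat G$ is semismooth.

The map $F$ is a polynomial, and its derivative

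$$F'(u)v=-(1+\|u\|^2)\Delta v-2(u,v)\Delta u$$

is coercive. The elements of $\partial\hat G(q)$ are monotone, so Assumption 3.1 holds. They map the unit ball into a fixed bounded subset of $L^2(\Omega)$, which is relatively compact in $V$. Thus the principal parts are $M=I$ and $\hat M=0$.

Choose $B_0=F'(q^0)$. Up to an operator of finite rank, $E_0$ equals $(\|\bar q\|^2-\|q^0\|^2)\Delta$. It is therefore not compact unless $\|q^0\|=\|\bar q\|$, and [15, Theorem 4.17] does not apply. However, $B_0^{-1}E_0$ is a multiple of the identity plus an operator of finite rank, so its essential spectrum is one point. Theorem 4.4 a) gives termination or r-superlinear convergence for every $q^0$ near $\bar q$.

### 4.3. Sharpness.

For affine equations the capacity condition is also necessary. Hence, for small $E_0$, no weaker condition on $(F'(\bar u),M,\hat M,B_0)$ can replace it when $G$ and $\hat G$ are continuously differentiable with derivatives $M$ and $\hat M$ at $\bar q$.

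**Theorem 4.7.** *Let $F$, $G$ and $\hat G$ be continuous affine maps with linear parts $A$, $M$ and $\hat M$, and let $\partial G\equiv\{M\}$ and $\partial\hat G\equiv\{\hat M\}$. Suppose that $\bar M:=AM+\hat M$ is invertible and that*

$$\|M\|\,\|\bar M^{-1}\|\,\|E_0\|\le\tfrac14 .$$

*Let $\bar q$ be the zero of $H$, and put $N:=B_0M+\hat M$ and $T:=MN^{-1}E_0$.*

1) *If $\operatorname{cap}\sigma_e(T)=0$, then every run of Algorithm 1 terminates or converges r-superlinearly.*
2) *If $0\le\tau_0<\frac13\operatorname{cap}\sigma_e(T)$, then every neighborhood of $\bar q$ contains a point $q^0$ such that every run from $q^0$ is nonterminating and has r-factor larger than $\tau_0$.*

*Proof.* Here $r^k=0$, so $\|E_k\|\le\|E_0\|$ by (4.2). Thus $N$ and all operators $B_kM+\hat M$ have inverses of norm at most $\frac43\|\bar M^{-1}\|$, and $\|T\|\le\frac13$. From $e^{k+1}=(B_kM+\hat M)^{-1}E_kMe^k$ we get $\|e^{k+1}\|\le\frac13\|e^k\|$ for every starting point.

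**Proof of 1):** Assumption 3.1 holds, and (4.3) holds with $\kappa=0$. The claim follows from Lemma 3.4 4) and Theorem 4.3.

**Proof of 2):** All remainders in (4.4)–(4.6) vanish, and $R_k=0$. Hence $x^{k+1}$ is the image under $T$ of $x^k$ plus a linear combination of the differences $x^{j+1}-x^j$, $j<k$. By induction,

$$x^k=p_k(T)x^0,\qquad\deg p_k\le k,\qquad p_k(1)=1,$$

with real polynomials $p_k$ that depend on the run.

Let $\mathcal P_k$ be the compact set of real monic polynomials of degree $k$ whose zeros lie in the closed unit disc. Write $p_k(\lambda)=\prod_i(\lambda-\lambda_i)/(1-\lambda_i)$. Let $\tilde p_k\in\mathcal P_k$ be the product of the factors $\lambda-\lambda_i$ with $|\lambda_i|\le1$ and a suitable power of $\lambda$. We have $|1-\lambda_i|\le2$ if $|\lambda_i|\le1$, and

$$\|(1-\lambda_i)(T-\lambda_i)^{-1}\|\le\frac{1+|\lambda_i|}{|\lambda_i|-1/3}\le3\qquad\text{if }|\lambda_i|>1 .$$

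Consequently,

$$\|\tilde p_k(T)x^0\|\le3^k\|x^k\| .\tag{4.9}$$

Suppose that 2) fails. Then every $q^0$ in some neighborhood of $\bar q$ admits a run that terminates or has r-factor at most $\tau_0$. Define the continuous, positively homogeneous functions

$$\mu_k(y):=\min_{p\in\mathcal P_k}\|p(T)y\|,\qquad y\in U .$$

For small $y$, the starting point $q^0=\bar q+N^{-1}E_0y$ lies in that neighborhood, and $x^0=Ty$. By (4.9), $\mu_{k+1}(y)\le3^k\|x^k\|$. If the run terminates, then $\mu_k(y)=0$ for all large $k$. In either case $\limsup_k\mu_k(y)^{1/k}\le3\tau_0$. By homogeneity this holds for all $y\in U$.

Fix $\varepsilon>3\tau_0$. The closed sets $\{y:\ \mu_k(y)\le\varepsilon^k\text{ for all }k\ge k_0\}$, $k_0\in\mathbb N$, cover $U$. By Baire's theorem, one of them contains a closed ball with some center $y_0$ and radius $r>0$.

Fix $k\ge k_0$ for this $k_0$. Apply Lemma 2.3 to $\mathcal S=\{p(T):\deg p\le k\}$ to obtain a sequence $(v_n)$. Choose $p^{(n)}\in\mathcal P_k$ with

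$$\|p^{(n)}(T)(y_0+rv_n)\|\le\varepsilon^k .$$

Along a subsequence, $p^{(n)}\to p\in\mathcal P_k$. Since $v_n\rightharpoonup0$, we obtain in the limit

$$\varepsilon^{2k}\ge\|p(T)y_0\|^2+r^2\lim_n\|p(T)v_n\|^2\ge\frac{r^2\|p(T)\|_e^2}{2(k+1)}\ge\frac{r^2\big(\operatorname{cap}\sigma_e(T)\big)^{2k}}{2(k+1)} .$$

The last inequality uses (2.2) and (2.3). Letting $k\to\infty$ gives $\operatorname{cap}\sigma_e(T)\le\varepsilon$. Hence $\operatorname{cap}\sigma_e(T)\le3\tau_0$, a contradiction. ∎

Finally, the type of convergence in Theorem 4.4 a) cannot be improved. The example uses a weighted shift of Kakutani type.

**Example 4.8.** Let $Q=U=V=\ell^2$ with standard basis $b_0,b_1,\dots$, and let $0<c\le\frac18$. For $j\ge1$, let $\nu(j)$ be the largest power of two that divides $j$. Define

$$Sb_{j-1}:=\omega_jb_j,\qquad\omega_j:=c\exp(-\nu(j)).$$

For each $i<n$, any $2^n$ consecutive integers contain exactly $2^{n-i-1}$ numbers with $\nu(j)=2^i$. Hence $\|S^{2^n}\|^{1/2^n}\le c\exp(-n/2)$, and the spectrum of $S$ is $\{0\}$.

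Take $F=I-S$, $G=\mathrm{id}$, $\hat G=0$ and $B_0=I$. Then $\bar q=0$ and $E_0=T=S$, and $\|E_0\|\le c$ can be made arbitrarily small. By Theorem 4.7 1), every run terminates or converges r-superlinearly.

Start at $q^0=\alpha(I-S)^{-1}b_0$ with any $\alpha\ne0$. We claim that

$$H(q^k)=\alpha S^kb_0\qquad\text{and}\qquad s^k=-H(q^k).$$

Indeed, if the earlier steps are multiples of $b_0,\dots,b_{k-1}$, then $B_kb_k=b_k$. Since $H(q^k)$ is a multiple of $b_k$, this gives $s^k=-H(q^k)$ and $H(q^{k+1})=SH(q^k)$.

Now fix $m\ge1$ and choose $n$ with $2^n>m$. Whenever $k$ is a multiple of $2^n$,

$$\frac{\|H(q^{k+m})\|}{\|H(q^k)\|}=\omega_{k+1}\cdots\omega_{k+m}=\omega_1\cdots\omega_m>0 .$$

As $\|H(q)\|$ and $\|q\|$ are comparable, $\|q^{k+m}\|/\|q^k\|$ does not tend to zero. Thus the convergence is not $m$-step q-superlinear for any $m$. The Dennis–Moré condition also fails, since $\|E_kd^k\|=\omega_{k+1}$ does not tend to zero.

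## 5. Conclusion and outlook.

The hybrid method does not need a compact initial error to converge locally r-superlinearly. When the generalized derivatives have principal parts and the corresponding initial linearization is invertible, it suffices that $E_0$ is small and that the essential spectrum of the iteration operator has capacity zero. For affine equations with small $E_0$ this condition is also necessary.

Three questions remain open.

- For small positive capacity, there is a large gap between the upper bound on the r-factor implied by Theorem 4.3 2) and the lower bound of Theorem 4.7 2).
- We have proved necessity only for affine equations, not for each individual nonlinear equation.
- Superposition operators whose kink is attained on a set of positive measure need not have a principal part. Problems of this kind are covered only if a reduced iteration operator exists for another reason, as in Theorem 4.4 b) and c).
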